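\documentclass[aps,prl,onecolumn,notitlepage,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\title{Eigenvector dynamics: the resolution limit for two Gaussian samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Allez and Bouchaud proposed to test whether the ranked eigenvectors of a covariance matrix stay fixed while its eigenvalues move. We find the worst-case limits of any such test, up to constants, in two regimes. The data are two independent samples of $T$ centred Gaussian vectors in large dimension $N$, with covariances bounded by the identity. When at most $N^{1-\gamma}$ directions leave a leading eigenspace ($\gamma>0$ fixed), the critical spectral gap is of order $\min(1,\sqrt{N/T})$. Below this scale the two leading eigenspaces can be exactly orthogonal without any test noticing. Our example hides them behind a bulk of eigenvalues carried by a Cantor set. When a small fixed fraction of all directions leaves, the critical gap is of order $\ln(1+\sqrt{N/T})/\ln N$. The same expression is the minimax separation rate in normalized Frobenius distance.
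\end{abstract}

\maketitle

A large sample covariance matrix is a distorted image of the true one. Random Matrix Theory describes the distortion so precisely that much of it can be undone, for the eigenvalues \cite{KV} and for the mean overlaps between eigenvectors \cite{BBP}. One may therefore hope to decide whether two samples have the same principal components even when these components cannot be estimated. The purpose of this paper is to find out how far that hope is justified.

The question arises in risk control. A portfolio hedged against the leading eigenvectors of one period is exposed if other directions lead in the next. Allez and Bouchaud \cite{AB,AB2} measure this effect by a distance $D(P,Q)$ between the top $P$ eigenvectors of one covariance matrix and the top $Q\ge P$ eigenvectors of another. If the true eigenvalues change from $a_1\ge\dots\ge a_N$ to $b_1\ge\dots\ge b_N$ and the eigenvectors stay in place, their perturbative calculation predicts for two samples of length $T$ the purely statistical value
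\begin{equation}\label{ab}
D(P,Q)\approx\frac1{2TP}\sum_{i\le P}\sum_{j>Q}\left(\frac{a_ia_j}{(a_i-a_j)^2}+\frac{b_ib_j}{(b_i-b_j)^2}\right).
\end{equation}
They insert empirical eigenvalues in this formula and read any excess as true dynamics. For eigenvalues of order one and a gap $\delta$, the right side can be as large as $N/(T\delta^2)$. In the worst case the method thus needs $\delta\gg\sqrt{N/T}$. Can a better subtraction of the noise, or a different statistic, work with much smaller gaps?

Earlier work suggests that it might. Tests for a given eigenspace are known in a perturbative regime \cite{SF}. The hypothesis of common principal components \cite{Flury}, which says that the two matrices commute, can be tested through the commutator \cite{TM,XDM}, and Tsukuda and Matsuura \cite{TM} obtain consistency with $T$ of order $N^a$ for $1/2<a<1$. However, Eq.~(\ref{ab}) presupposes that the eigenvectors also keep their {\it ranks}, since otherwise $D$ need not vanish as $T\to\infty$. Ranks are what matters for hedging, and the commutator is blind to them. We know of no minimax result for the ranked hypothesis, and we will see that its rates are logarithmic.

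We now fix the setting. We observe independent vectors $x_1,\dots,x_T\sim\mathcal N(0,A)$ and $y_1,\dots,y_T\sim\mathcal N(0,B)$ in $\mathbb R^N$, where $0\preceq A,B\preceq I$. A pair of real symmetric matrices is {\it frozen} if a single orthonormal basis diagonalizes both, with both lists of eigenvalues non-increasing. The null hypothesis $\cH_0$ is that $(A,B)$ is frozen.

Let $G$ be the $Q\times P$ matrix of scalar products between the top $Q$ eigenvectors of $B$ and the top $P$ eigenvectors of $A$, where either of $P,Q$ may be the larger. It has $\min(P,Q)$ singular values $s_i$, and $D$ is the average of $-\ln s_i$. We say that {\it $\ell$ directions are lost across a gap $\delta$}, and write $(A,B)\in\cH(\delta,\ell)$, if for some $P,Q<N$
\[
a_P-a_{P+1}\ge\delta,\qquad b_Q-b_{Q+1}\ge\delta,\qquad \#\{i:s_i\le1/2\}\ge\ell .
\]
A measure of change that needs no gap is the Frobenius distance $d$ to the frozen pairs,
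\[
d^2=\inf_{(A',B')\ \mathrm{frozen}}\ \|A-A'\|_F^2+\|B-B'\|_F^2 .
\]

The risk of a test against a class of alternatives is its largest rejection probability on $\cH_0$ plus its largest acceptance probability on that class. The class is {\it detectable} if some test has risk at most $1/4$ (an empty class counts as detectable). It is {\it undetectable} if every test has risk at least $3/4$. We write $\|\cdot\|$ for the operator norm and $c,C$ for positive absolute constants that may change from line to line, and we put
\[
\sigma=\sqrt{N/T},\qquad \varepsilon=\frac{\ln(1+\sigma)}{\ln N}.
\]
Our two main results are the following.

\medskip\noindent{\bf Theorem 1.} {\it For each $0<\gamma<1$ there are $c_\gamma>0$ and $N_\gamma$ such that, for all $N\ge N_\gamma$, $T\ge1$ and $1\le\ell\le N^{1-\gamma}$:

(a) $\cH(c_\gamma\min(1,\sigma),\ell)$ is undetectable, even if we keep only the pairs for which $G=0$ and $\ell\le P,Q\le200\ell$;

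(b) $\cH(C\min(1,\sigma),\ell)$ is detectable by thresholding the empirical overlaps.}

\medskip\noindent{\bf Theorem 2.} {\it There are absolute constants $c,C,N_0$ such that, for all $N\ge N_0$ and $T\ge1$:

(a) the classes $\cH(c\varepsilon,N/20)$ and $\{d\ge c\varepsilon\sqrt N\}$ are undetectable;

(b) the class $\{d\ge C\varepsilon\sqrt N\}$ is detectable, and so is $\cH(4C\varepsilon\sqrt{N/\ell},\ell)$ for every $\ell\ge1$.}
\medskip

For $T\ge N$, the perturbative scale $\sqrt{N/T}$ therefore cannot be improved at all when $\ell\le N^{1-\gamma}$. It can be improved by a factor of order $\ln N$, and no more, when $\ell/N$ is a fixed number in $(0,1/20]$. For $T=N^{1-a}$ with $0<a<1$, changes with $d/\sqrt N$ of order $a$ remain undetectable however large $N$ is.

For bounded $\ell$, Theorem 1(a) reflects the familiar invisibility of a weak spike \cite{OMH}. The point is that a polynomially large number of lost directions does not help. This is so although $\|A-B\|_F$ is then far above the level $\sqrt{N/T}$ at which a covariance matrix can be told apart from the identity \cite{CM}.

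We follow the duality between moment matching and polynomial approximation developed for non-smooth functionals \cite{LNS,CL,WY}. The difficulty specific to the lower bounds is that one of two measures with matching moments in the plane must lie on an increasing curve. For the upper bound, the difficulty is to fit such a curve to two non-commuting matrices without losing a logarithm. In all proofs $N$ is large. Standard matrix inequalities are taken from \cite{Bhatia}.

\bigskip
{\it A comparison lemma.} Set
\[
\eta=\tfrac14\min(1,\sigma),\qquad J=\left\lceil\frac{4\ln N}{\ln(1+\max(1,\sigma))}\right\rceil,\qquad m=\lfloor N/2\rfloor .
\]
Then $4\le J\le6\ln N$ and $\eta/J\ge c\varepsilon$. Given a probability measure $\mu$ on $[-1,1]^2$, draw $(\alpha_i,\beta_i)_{i\le m}$ independently from $\mu$. Draw also an independent, uniformly distributed orthonormal family $w_1,\dots,w_m$, and let
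\begin{equation}\label{prior}
2A=I+\eta\sum_{i\le m}\alpha_iw_iw_i^\top,\qquad 2B=I+\eta\sum_{i\le m}\beta_iw_iw_i^\top .
\end{equation}
All eigenvalues lie in $[3/8,5/8]$. Denote by $\mathbb P_\mu$ the resulting law of the data.

\medskip\noindent{\bf Lemma 1.} {\it If $\mu_0$ and $\mu_1$ have the same moments of total degree less than $J$, the total variation distance between $\mathbb P_{\mu_0}$ and $\mathbb P_{\mu_1}$ is at most $1/N$.}

\medskip\noindent{\it Proof.} We switch the law of $(\alpha_i,\beta_i)$ from $\mu_0$ to $\mu_1$ one index at a time. To bound the effect of one switch, condition on $(w_j,\alpha_j,\beta_j)$ for all $j\ne i$. The components of the data along these $w_j$ are independent of the other components, and their law is unaffected. What remains is a single spike, uniformly oriented in a space of dimension $n=N-m+1\ge N/2$.

Let $L_0,L_1$ be the likelihood ratios of the two spiked models with respect to the model with no spike. For one observation, the likelihood ratios of the covariances $I+Y$ and $I+Y'$ with respect to $I$ have scalar product $\det(I-YY')^{-1/2}$ when $\|Y\|,\|Y'\|<1$. Hence, with $\tau=\mu_0-\mu_1$,
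\[
\|L_0-L_1\|_2^2=\E\iint\big[(1-\eta^2\alpha\alpha'\xi)(1-\eta^2\beta\beta'\xi)\big]^{-T/2}\,{\rm d}\tau(\alpha,\beta)\,{\rm d}\tau(\alpha',\beta').
\]
Here $\xi$ is the squared scalar product of two independent uniform unit vectors of $\mathbb R^n$. In terms of rising factorials, $\E\xi^j=(1/2)_j/(n/2)_j$.

Expand the integrand in powers of $\xi$. The terms of order $j<J$ integrate to zero, and the coefficient of order $j$ is at most $\eta^{2j}(T)_j/j!$ in absolute value. Since $(1/2)_j\le j!$,
\[
\|L_0-L_1\|_2^2\le4\sum_{j\ge J}\ \prod_{l=0}^{j-1}\eta^2\frac{T+l}{N/4+l}.
\]
Every factor is at most $\eta^2\max(1,4T/N)\le1/4$. If $\sigma>1$ and $l<J$, the factor is also at most $(T+\sqrt N)/(4N)\le1/(2\sigma)\le1/(1+\sigma)$. In all cases the first $J$ factors have product at most $N^{-4}$, so that $\|L_0-L_1\|_2^2\le\frac{16}3N^{-4}$. Each of the $m$ switches thus costs at most $2N^{-2}$ in total variation. \done

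Call a subset of the plane a {\it chain} if $(\alpha-\alpha')(\beta-\beta')\ge0$ for any two of its points. If $\mu_0$ is carried by a chain that contains the origin, the pair (\ref{prior}) is frozen. Suppose also that $\mu_1$ has the same moments of degree less than $J$, and that it produces a pair in a given class with probability at least $0.9$. Then every test has risk at least $0.9-1/N$ against that class, which is therefore undetectable. We construct two such pairs of measures.

\bigskip
{\it Few lost directions: a Cantor bulk.} We look for a chain on which a polynomial cannot be small without being fairly small at nearby points off the chain. A line or an algebraic curve will not do. It is known, however, that a curve can be thick in the sense of pluripotential theory \cite{DF}, and there is a simple monotone example. Let $S$ be the set of numbers $0.e_1e_2\dots$ whose decimal digits are all $0$ or $1$, and let
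\[
\mathcal K=\{-(2x+y,\ 3x+y):x,y\in S\}\subset[-1,0]^2 .
\]
The digit pairs $(0,0),(0,1),(1,0),(1,1)$ of $(x,y)$ give the digits $0,1,2,3$ in $2x+y$ and the digits $0,1,3,4$ in $3x+y$, with no carries. Both coordinates are therefore sorted by the same lexicographic order. Thus $\mathcal K$ is a chain containing the origin, although it is an invertible linear image of the product $S\times S$.

We use two classical facts \cite{Ransford} about a compact set $S\subset\mathbb R$ of positive logarithmic capacity. Let $g$ be the Green function of its complement with pole at infinity, extended by zero on $S$. Bernstein's lemma states that
\[
|p(z)|\le e^{g(z)\deg p}\,\sup_S|p|
\]
for every polynomial $p$. Wiener's criterion implies that $g(z)\to0$ as $z\to0$ if $\sum_jj/\ln(2/\operatorname{cap}S_j)=\infty$, where $S_j=S\cap\{10^{-j}<|z|\le10^{1-j}\}$.

Both facts apply to our set. Its capacity is positive because independent fair digits define a measure of finite logarithmic energy. The series diverges because $S_j$ contains a translate of $10^{-j-1}S$.

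\medskip\noindent{\it Proof of Theorem 1(a).} Choose $r=r(\gamma)\in(0,1)$ such that $g\le\gamma/24$ on $[-5r,5r]$. The points $z_\pm=\pm(r,-r)$ correspond to $(x,y)=\pm(2r,-5r)$. Applying Bernstein's lemma in $x$ and then in $y$ gives, for every polynomial $p$ of total degree less than $J$,
\[
|p(z_\pm)|\le e^{J\gamma/12}\sup_{\mathcal K}|p|\le N^{\gamma/2}\sup_{\mathcal K}|p| .
\]
Let $\pi$ be the uniform law on $\{z_+,z_-\}$. By the Hahn--Banach and Riesz theorems, there is a signed measure $\tau^+-\tau^-$ on $\mathcal K$, of total variation at most $N^{\gamma/2}$, with the same moments of degree less than $J$ as $\pi$. If $t$ is the mass of $\tau^+$, that of $\tau^-$ is $t-1$.

Put $q=200\ell/m$, so that $qt\le CN^{-\gamma/2}\le1$. With $\delta_0$ the point mass at the origin, define the probability measures
\[
\mu_0=q\tau^++(1-qt)\delta_0,\qquad \mu_1=q(\tau^-+\pi)+(1-qt)\delta_0 .
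\]
Their moments of degree less than $J$ agree, and $\mu_0$ is carried by $\mathcal K$.

Under $\mu_1$, let $P$ and $Q$ be the numbers of draws equal to $z_+$ and to $z_-$. Each is binomial with mean $100\ell$. By Chebyshev's inequality both lie in $[\ell,200\ell]$ with probability at least $0.97$. Only $z_+$ has a positive first coordinate, and only $z_-$ has a positive second coordinate. The top $P$ eigenvectors of $A$ and the top $Q$ eigenvectors of $B$ thus span orthogonal spaces, which means $G=0$. Both gaps equal $\eta r/2$. The claim follows with $c_\gamma=r/8$. \done

For the converse, recall that the sample covariance $\hat A$ of $n\ge N/3$ observations satisfies \cite{DS}
\begin{equation}\label{op}
\E\|\hat A-A\|\le C\sqrt{N/n}.
\end{equation}

\noindent{\it Proof of Theorem 1(b).} The class is empty if its gap $\delta$ exceeds $1$, so we may assume $T\ge N$. If the constant in the statement is large, both sample covariances are within $\delta/100$ of the truth with probability at least $0.9$. Reject if, for some $P,Q$, both empirical gaps are at least $\delta/2$ and the empirical $G$ has a singular value at most $3/4$.

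By the Weyl and Davis--Kahan inequalities, at any such empirical gap the true spectral projector is well defined and lies within $1/40$ of the empirical one. The singular values of $G$ then move by at most $1/20$. Under $\cH_0$ the true ones all equal $1$, and we accept. Under the alternative the two true gaps give empirical gaps of at least $0.98\,\delta$, and we reject. \done

\bigskip
{\it Many lost directions: a zigzag spectrum.} We first relate the two kinds of alternatives:
\begin{equation}\label{gap}
(A,B)\in\cH(\delta,\ell)\quad\Longrightarrow\quad d\ge\delta\sqrt\ell/4 .
\end{equation}
The argument is that of \cite{YWS}. By symmetry let $P\le Q$, and let $\Pi^A_P,\Pi^B_Q$ be the leading spectral projectors. Take a frozen pair $(A',B')$, with leading projectors $\Pi_P\preceq\Pi_Q$. Let $A''$ have the ordered eigenbasis of this pair and the eigenvalues of $A$.

The Hoffman--Wielandt inequality gives $\|A-A''\|_F\le2\|A-A'\|_F$. Expanding $A-A''$ between the two eigenbases gives $\delta\|(I-\Pi_P)\Pi_P^A\|_F\le\|A-A''\|_F$. In the same way, $\delta\|(I-\Pi^B_Q)\Pi_Q\|_F\le2\|B-B'\|_F$. Therefore
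\[
\sqrt{3\ell/4}\le\|(I-\Pi_Q^B)\Pi_P^A\|_F\le\frac2\delta\big(\|A-A'\|_F+\|B-B'\|_F\big),
\]
which implies (\ref{gap}). In each part of Theorem 2, the second assertion now follows from the first.

\medskip\noindent{\it Proof of Theorem 2(a).} Let $M=4J$ and $\theta_j=j\pi/M$, with $j$ taken modulo $2M$. Draw $j$ with probability $\Phi(\theta_j)/(2M)$, where
\[
\Phi(\theta)=\frac1{2J}\left(\frac{\sin J\theta}{\sin(\theta/2)}\right)^2
\]
is the Fej\'er kernel. It has degree $2J-1$ and mean $1$, so these probabilities sum to $1$. The index $j=0$ has probability $1/4$. Put
\[
u_j=\sin\theta_j,\qquad v_j=\frac{\cos^2\theta_j}{2M},\qquad(\alpha,\beta)=\tfrac12\big(1+u_j+\chi v_j,\ 1+u_j-\chi v_j\big).
\]
We obtain $\mu_0$ by taking $\chi=(-1)^j$, and $\mu_1$ by taking an independent fair sign $\chi$.

To compare moments it suffices to consider $u_j^k(\chi v_j)^l$ with $k+l<J$. For even $l$ the sign plays no role. For odd $l$ the mean under $\mu_1$ is zero. The mean under $\mu_0$ is then proportional to $\sum_je^{iM\theta_j}\Phi(\theta_j)\sin^k\theta_j\cos^{2l}\theta_j$. All frequencies in this sum lie strictly between $0$ and $2M$, so it vanishes too.

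The indices $j$ and $M-j$ give the same $u_j$, $v_j$ and parity, so the support is described by $|j|\le M/2$. For two consecutive angles in this range, with midpoint $\bar\theta$,
\[
u_{j+1}-u_j=2\cos\bar\theta\,\sin\frac\pi{2M}\ge\frac{2\cos\bar\theta}M,\qquad v_j+v_{j+1}\le\frac{\cos\bar\theta}M .
\]
The intervals $[u_j-v_j,u_j+v_j]$ are thus disjoint and increase from $\{-1\}$ to $\{1\}$. It follows that both measures live in $[0,1]^2$, and that $\mu_0$ is carried by a chain containing the origin.

Under $\mu_1$, let $n_>$ count the draws with $u_j>0$, and let $n_\pm$ count those with $u_j=0$ and $\chi=\pm1$. Each of $n_\pm$ is binomial with mean $m/8$, so both exceed $N/20$ with probability tending to $1$. Take $P=n_>+n_+$ and $Q=n_>+n_-$. Both gaps equal $\eta/(4M)\ge c\varepsilon$, and $G$ has $\min(n_+,n_-)$ zero singular values. \done

\bigskip
{\it Subtracting the noise to high order.} It remains to construct a test. Since $d^2\le2N$, Theorem 2(b) holds trivially, with a large $C$, when $\varepsilon$ exceeds a fixed constant. From now on we assume that $\varepsilon$ is below a small absolute constant. In particular $T\ge\sqrt N$.

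Write $X=(A,B)$. For a pair $\Delta=(\Delta_A,\Delta_B)$ of complex symmetric matrices, let $\|\Delta\|=\|\Delta_A\|+\|\Delta_B\|$, and let $|\Delta|$ be its Euclidean (Frobenius) norm. Put $n=\lfloor T/2\rfloor$. From the first $n$ observations of each sample, form the sample covariances and clip their eigenvalues to $[0,1]$. This pilot estimate $X_0=(A_0,B_0)$ satisfies
\begin{equation}\label{pilot}
\|X-X_0\|\le C_0\sigma
\end{equation}
with probability at least $0.99$. This follows from (\ref{op}) if $T\ge N$, and is automatic otherwise. We condition on a pilot satisfying (\ref{pilot}).

The next $n$ observations give independent pairs $Y_t=(x_tx_t^\top,y_ty_t^\top)$, relabelled $t=1,\dots,n$. They have mean $X$. Their covariance operator is at most twice the identity, because $\operatorname{Var}(x^\top Hx)=2\tr(AH)^2\le2\|H\|_F^2$ for real symmetric $H$.

A polynomial $\Psi$ of degree at most $n$ has a unique polar form. This is the function of $Y_1,\dots,Y_n$ that is symmetric, affine in each argument, and equal to $\Psi$ on the diagonal. For a function $F$ holomorphic near $X_0$, let $\widehat F$ be the polar form of its Taylor polynomial of degree $\nu=\lceil\log_2N\rceil\le n$ at $X_0$. The statistic $\widehat F$ depends linearly on $F$.

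Unbiased estimation of a Taylor polynomial around a pilot is an established method \cite{KL}, and unbiased estimates of spectral moments are the basis of \cite{KV}. We need a variance bound that does not deteriorate with $\nu$.

\medskip\noindent{\bf Lemma 2.} {\it There is an absolute constant $C_1\ge4C_0$ with the following property. Put $\rho=C_1\sigma$ and $\mathcal B=\{X_0+\Delta:\|\Delta\|\le\rho\}$, with $\Delta$ complex. Let $F$ be holomorphic near $\mathcal B$ with values in a Hilbert space. If the Hilbert--Schmidt norm of its derivative satisfies $\|F'\|_{\HS}\le L$ on $\mathcal B$, then}
\[
\E\,|\widehat F-F(X)|^2\le CL^2/T .
\]

\noindent{\it Proof.} Write $F(X_0+\Delta)=\sum_jF_j(\Delta)$, with $F_j$ homogeneous of degree $j$. Cauchy's estimate on complex lines gives, for every $\Delta$ and $j\ge1$,
\begin{equation}\label{cauchy}
\|F_j'(\Delta)\|_{\HS}\le L\,(\|\Delta\|/\rho)^{j-1}.
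\end{equation}
Let $\Psi$ be the Taylor polynomial and $\Delta_0=X-X_0$. We have $\|\Delta_0\|\le\rho/2$ and $|\Delta_0|\le C_0N/\sqrt T$. Euler's identity $jF_j(\Delta)=F_j'(\Delta)\Delta$ then bounds the bias:
\[
|\Psi(X)-F(X)|\le L|\Delta_0|\sum_{j>\nu}2^{1-j}\le2C_0L/\sqrt T .
\]

For the variance, expand around the truth as $\Psi(X+H)=\sum_{j\le\nu}\Psi_j[H,\dots,H]$, with symmetric tensors $\Psi_j$. By uniqueness of the polar form,
\[
\widehat F-\Psi(X)=\sum_{j=1}^\nu\binom nj^{-1}\sum_{t_1<\dots<t_j}\Psi_j[Y_{t_1}-X,\dots,Y_{t_j}-X].
\]
This is Hoeffding's decomposition. Its terms are centred and orthogonal, and each term of the inner sum has second moment at most $2^j\|\Psi_j\|_{\HS}^2$. Since $n(n-1)\cdots(n-j+1)\ge(n/e)^j$, we obtain, with $\kappa^2=2e/n$,
\[
\E|\widehat F-\Psi(X)|^2\le\sum_{j\ge1}\kappa^{2j}j!\,\|\Psi_j\|_{\HS}^2 .
\]

Now let $Z$ have independent standard complex Gaussian coordinates in an orthonormal basis of the real space of pairs. Monomials in these coordinates are orthogonal, which gives
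\[
\kappa^2\,\E\|\Psi'(X+\kappa Z)\|_{\HS}^2=\sum_{j\ge1}j\,\kappa^{2j}j!\,\|\Psi_j\|_{\HS}^2 .
\]
This expression dominates the variance. The real and imaginary parts of $Z$ are pairs of GOE matrices, so $(\E\|Z\|^{2\nu})^{1/2\nu}\le C\sqrt N$ \cite{DS}. For $C_1$ large, the $L^{2\nu}$ norm of $\|\Delta_0+\kappa Z\|$ is therefore at most $\rho/2$. By (\ref{cauchy}) and Minkowski's inequality, $\E\|\Psi'(X+\kappa Z)\|_{\HS}^2\le4L^2$. The variance is thus at most $4\kappa^2L^2\le CL^2/T$. \done

\bigskip
{\it A test that reaches the limit.} Put $U=A+B$ and $V=A-B$, and define $U_0,V_0$ likewise. For a frozen pair, any two joint eigenvalues of $(U,V)$ satisfy $|v-v'|\le|u-u'|$. Hence $V=f(U)$ for a $1$-Lipschitz function $f$, which we take constant on each side of $[0,2]$. Conversely, for any $f$ that is $1$-Lipschitz on $[0,2]$, the pair $\frac12(U\pm f(U))$ is frozen. Thus, for any $(A,B)$ and any such $f$,
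\begin{equation}\label{dist}
d^2\le\|V-f(U)\|_F^2 .
\end{equation}
We will fit $f$ by a polynomial. Let
\[
k=\left\lfloor\frac{\ln N}{20\ln(1+6\rho)}\right\rfloor,\qquad\Lambda=(1+6\rho)^k\le N^{1/20}.
\]
As $\ln(1+6\rho)\le6C_1\ln(1+\sigma)$ and $\varepsilon$ is small, we have $k\ge1$ and $1/k\le C\varepsilon$.

Let $\lambda_j,\psi_j$ be the eigenvalues and orthonormal eigenvectors of $U_0$. Let $\mathcal F$ be the set of real polynomials $p$ of degree at most $k$ such that
\[
|p'|\le1\ \text{ on }[-1,3],\qquad|(V_0-p(\lambda_j))\psi_j|\le\rho\ \text{ for all }j .
\]
This set is compact and depends only on the pilot. Put $F_p(X)=\tr(V-p(U))^2$. {\it The test accepts $\cH_0$ if and only if some $p\in\mathcal F$ has $\widehat F_p\le C_2N\varepsilon^2$}, where $C_2$ is a large constant. Its analysis rests on a uniform estimate.

\medskip\noindent{\bf Lemma 3.} {\it If $\mathcal F$ is not empty, then}
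\[
\E\sup_{p\in\mathcal F}|\widehat F_p-F_p(X)|\le CN^{9/10}(\ln N)^2\,\varepsilon^2 .
\]

\noindent{\it Proof.} We first control $p\in\mathcal F$ at complex matrices. Let $\Theta(\Delta)$ be the derivative of the matrix function $p$ at $U_0+\Delta$, viewed as an operator for the Frobenius norm. We claim that for every complex symmetric $\Delta$,
\begin{equation}\label{growth}
\|\Theta(\Delta)\|\le(1+6\|\Delta\|)^k .
\end{equation}
If $\Delta$ is real and $\|\Delta\|\le1$, then $\Theta(\Delta)$ multiplies matrix entries, in the eigenbasis of $U_0+\Delta$, by divided differences of $p$ on $[-1,3]$. Its norm is then at most $1$.

In general write $\Delta=\Delta_1+i\Delta_2$ with real $\Delta_1,\Delta_2$, and let $r=\|\Delta\|>0$. If $r\le1/2$, the polynomial $\zeta\mapsto\Theta(\Delta_1+\zeta\Delta_2/(2r))$ is bounded by $1$ on $[-1,1]$. Bernstein's lemma for this interval, applied to matrix elements, bounds it at $\zeta=2ir$ by $(2r+\sqrt{1+4r^2})^k\le(1+4r)^k$. If $r>1/2$, it follows that $\zeta\mapsto\Theta(\zeta\Delta/(2r))$ is bounded by $3^k$ on the unit disc, and hence by $(6r)^k$ at $\zeta=2r$. This proves (\ref{growth}). The same argument for scalars gives $|p'(\lambda_j+z)|\le(1+6|z|)^k$.

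Next we reduce all the $F_p$ to three fixed functions. Choose $p_0\in\mathcal F$, and regard $R=V-p_0(U)$ as a function on $\mathcal B$. The definition of $\mathcal F$ gives $\|R(X_0)\|_F\le\rho\sqrt N$. By (\ref{growth}), throughout $\mathcal B$,
\begin{equation}\label{R}
\|R'[H]\|_F\le C\Lambda|H|,\qquad\|R\|_F\le C\Lambda\rho\sqrt N .
\end{equation}

Let $\Gamma$ be the boundary of the union of the closed squares of side $4\rho$ centred at the $\lambda_j$. This union consists of disjoint rectangles of height $4\rho$ and width at least $4\rho$. So $\Gamma$ has length at most $16N\rho$, each of its points is at distance between $2\rho$ and $3\rho$ from the spectrum of $U_0$, and $\int_\Gamma|z-\lambda_j|^{-2}|{\rm d}z|\le C/\rho$ for each $j$.

On $\mathcal B$ we have $\|U-U_0\|\le\rho$, so $\Gamma$ encloses the spectrum of $U$. For $z\in\Gamma$, the resolvent $W=(z-U)^{-1}$ equals $(z-U_0)^{-1}$ times a matrix of norm at most $2$ on the right. Consequently, for every matrix $Y$,
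\begin{equation}\label{W}
\|W\|\le1/\rho,\qquad\int_\Gamma\|YW\|_F^2\,|{\rm d}z|\le C\|Y\|_F^2/\rho .
\end{equation}
Define two functions on $\mathcal B$ with values in $L^2(\Gamma)$ by $S_0=\tr W$ and $S_1=\tr RW$. With $h=p-p_0$, Cauchy's formula gives
\begin{equation}\label{rep}
F_p=\tr R^2+\frac1{2\pi i}\oint_\Gamma\big(h(z)^2S_0(z)-2h(z)S_1(z)\big)\,{\rm d}z .
\end{equation}
By linearity the same identity holds between the estimators.

We now apply Lemma 2. In a direction $H$, with $H_U=H_A+H_B$, the derivatives of the three functions are
\[
2\tr(R\,R'[H]),\qquad\tr(W^2H_U),\qquad\tr(R'[H]W)+\tr(WRWH_U).
\]
From (\ref{R}) and (\ref{W}) we get, throughout $\mathcal B$,
\[
\|(\tr R^2)'\|_{\HS}^2\le C\Lambda^4\rho^2N,\qquad\|S_0'\|_{\HS}^2\le CN/\rho^3,\qquad\|S_1'\|_{\HS}^2\le C\Lambda^2N/\rho .
\]
Since $N/T\le\rho^2$, the three root mean square errors are at most $C\Lambda^2\rho^2$, $C\rho^{-1/2}$ and $C\Lambda\rho^{1/2}$ respectively.

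Finally we bound $h$. As $p$ and $p_0$ both belong to $\mathcal F$, we have $|h(\lambda_j)|\le2\rho$. Within distance $3\rho$ of $\lambda_j$ we have $|h'|\le2(1+18\rho)^k\le2\Lambda^3$. So $|h|\le8\Lambda^3\rho$ on $\Gamma$, uniformly in $p$. The Cauchy--Schwarz inequality in (\ref{rep}) yields
\[
\E\sup_{p\in\mathcal F}|\widehat F_p-F_p(X)|\le C\Lambda^2\rho^2+C\sqrt{N\rho}\,\big(\Lambda^6\rho^{3/2}+\Lambda^4\rho^{3/2}\big)\le C\Lambda^6\rho^2\sqrt N .
\]
If $\sigma\le1$, then $\rho\le C\varepsilon\ln N$. If $\sigma>1$, then $\varepsilon\ln N\ge\ln2$, and $\rho\le\Lambda$ because $k\ge1$. In both cases $\rho\le C\Lambda\varepsilon\ln N$. Since $\Lambda^8\le N^{2/5}$, the lemma follows. \done

\noindent{\it Proof of Theorem 2(b).} By Lemma 3 and Markov's inequality, with probability at least $0.98$ the pilot satisfies (\ref{pilot}) and $|\widehat F_p-F_p(X)|\le N\varepsilon^2$ for all $p\in\mathcal F$. We work on this event. If $d^2>(C_2+1)N\varepsilon^2$, then (\ref{dist}) shows that the test rejects.

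Under $\cH_0$, write $V=f(U)$ as above. We need to approximate $f$ without increasing its Lipschitz constant. Let $q$ be the largest odd integer with $4q-3\le k$, and consider the Jackson kernel
\[
K(y)\propto\big[\sin(q\arcsin(y/4))/y\big]^4,\qquad\int_{-4}^4K=1 .
\]
It is a non-negative polynomial of degree $4q-4$. On $[-4,4]$ the bracket is at most $C\min(q,1/|y|)$ in absolute value, and it is at least $cq$ for $|y|\le1/q$. Hence $\int_{-4}^4|y|K(y)\,{\rm d}y\le C/k$.

For $x\in[-1,3]$, put $p(x)=\int_{-4}^4f(x-y)K(y)\,{\rm d}y$. Then $p'(x)=\int_0^2f'(y)K(x-y)\,{\rm d}y$. So $p$ is a polynomial of degree at most $k$, with $|p'|\le1$ and $|p-f|\le C\varepsilon$ on $[-1,3]$. Moreover, since $f$ is $1$-Lipschitz,
\[
|(V_0-f(\lambda_j))\psi_j|\le\|V_0-V\|+|(U-\lambda_j)\psi_j|\le2C_0\sigma\le\rho/2 .
\]
As $C\varepsilon\le C\sigma/\ln N\le\rho/2$ for large $N$, we conclude that $p\in\mathcal F$. Also $F_p(X)\le CN\varepsilon^2$, so the test accepts when $C_2$ is large. \done

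\bigskip
To conclude, we locate the obstruction. Summation by parts gives
\[
\sum_ia_ib_i-\tr AB=\sum_{P,Q<N}(a_P-a_{P+1})(b_Q-b_{Q+1})\sum_i\big(1-s_i(P,Q)^2\big).
\]
This quantity vanishes on $\cH_0$ and is at least $3\delta^2\ell/4$ on $\cH(\delta,\ell)$. When $T=N$, the trace of the product of the two sample covariances estimates $\tr AB$ without bias and with bounded variance. If the true eigenvalues were known, a gap $C/\sqrt\ell$ would therefore suffice. Without them, Theorems 1 and 2 require a gap of order $1$ for $\ell\le N^{1-\gamma}$, and of order $1/\ln N$ for $\ell=N/20$. The step of \cite{AB} that cannot be pushed further is thus the replacement of the true eigenvalues by estimates.

These are worst-case statements, and they do not conflict with the use of Eq.~(\ref{ab}) for well separated eigenvalues. In our examples $A$ and $B$ commute, and the leading eigenspaces change through exchanges of rank. We have not determined the critical gap when $\ell=N^{1-o(1)}$ and $\ell=o(N)$, and we make no claim about the computational cost of the test in Theorem 2.

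\end{document}
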